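# Memory Lower Bounds for Detecting Directed Dense Subgraphs in Randomized Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitrović and Pan (2024) approximate the directed densest subgraph of an $n$-vertex graph in one pass with $\tilde O(n)$ memory, assuming that the edges arrive in random order. They later removed this assumption. We ask how much further the memory can be reduced, and whether random order helps below $n$.

We study the problem of distinguishing maximum density at least $d$ from maximum density below $d/\alpha$, given the number of edges. For every $\alpha\ge1$ and $d\ge2\alpha\log n$, we prove that $p$ passes over a randomly ordered simple graph require $\tilde\Omega(n/(p\alpha d^2))$ bits. For $\alpha\ge C\log^2n$, with $C$ a constant, we give a single-pass algorithm that matches this bound up to polylogarithmic factors. For such $\alpha$, estimating the density within a factor $\alpha$ in one randomized pass therefore takes $\tilde\Theta(1+n/\alpha^3)$ bits.

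We also obtain an exponential separation between orders. For $d=\sqrt n$ and $\alpha=C\log^2n$, polylogarithmic memory suffices in one randomized pass, while an arbitrarily ordered pass requires $\tilde\Omega(\sqrt n)$ bits.

## 1 Introduction

The density of two vertex sets $S,T$ in a directed graph is $|E(S,T)|/\sqrt{|S||T|}$ [KV99]. Maximizing it is the *directed densest subgraph problem*. The normalization lets stars compete with balanced subgraphs: a star with $d^2$ leaves and a $d\times d$ biclique both have density $d$.

Streaming algorithms for this problem have improved steadily. Bahmani et al. [BKV12] obtained a $(2+\varepsilon)$-approximation in $O(\log n)$ passes. Mitrović and Pan [MP24] reduced this to one pass with $\tilde O(n)$ memory on randomized streams, by using successive parts of the stream as fresh samples. On arbitrary streams, one pass with $\tilde O(n)$ memory was then shown to give an $O(\log n)$-approximation [MPQR25] and finally a $(1+\varepsilon)$-approximation [MP26]. For constant $\varepsilon$ and near-linear memory, random order is thus unnecessary.

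A densest pair can take $\Omega(n)$ bits to write down, so with less memory the natural task is to estimate the density. Here fresh samples have a second use: they allow memory to be recycled. Suppose that a $d\times d$ biclique is hidden among $t\approx nd/\alpha$ random edges. Each of its vertices recurs about every $t/d$ positions, so a stored edge can be tested and discarded within that time. With room for $s$ edges one can test about $sd$ of them, which catches the biclique once $s\approx t/d^3=n/(\alpha d^2)$. *Can an algorithm do better on this example, and can the same saving be achieved on every graph?*

The closest lower bounds do not settle this. The needle problem [AMOP08, LZ23, BGL+24] hides one frequent item in a random stream, which corresponds to hiding a star. A star of density $d$ has $d^2$ edges, so this route gives at most about $t/d^4$. Garg et al. [GHPS26] prove $\tilde\Omega(t/d^4)$ for planted bicliques in a different model, where whole adjacency lists arrive in random order. Bahmani et al. [BKV12] state an $\Omega(n/\alpha^2)$ bound for undirected graphs in worst-case order. Their graphs have $\Theta(\alpha n)$ vertices, so in terms of the vertex count that argument gives $\Omega(n/\alpha^3)$.

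On the algorithmic side, Eden et al. [EMR22] approximate the arboricity of an undirected graph within $O(\log^2n)$, given a lower bound $d$ on it. They use $\tilde O(n/d)$ memory and $O(\log n)$ passes.

### 1.1 Our contributions

In $\mathrm{Gap}(d,\alpha)$, an algorithm must accept if the maximum density is at least $d$ and reject if it is below $d/\alpha$. It is told the number of edges, which the algorithm of [MP24] also uses. Our main result is a lower bound.

> **Result 1** (Theorem 4.4 rephrased). Let $\alpha\ge1$ and $d\ge2\alpha\log n$. If a $p$-pass algorithm with $s$ bits solves $\mathrm{Gap}(d,\alpha)$ on randomized streams of simple graphs, then $ps=\Omega\big(n/(\alpha d^2\log^6n)\big)$.

In particular, the memory of [MP24] is optimal up to polylogarithmic factors for constant $\varepsilon$. This remains so if one asks only for the value and allows polylogarithmically many passes. Our second result shows that neither exponent in $\alpha d^2$ can be lowered.

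> **Result 2** (Theorem 5.1 and Corollary 5.2 summarized). Let $\alpha\ge C\log^2n$ for a sufficiently large constant $C$. For $\alpha\le d\le n$, one randomized pass solves $\mathrm{Gap}(d,\alpha)$ with $\tilde O(1+n/(\alpha d^2))$ bits. Estimating the maximum density within a factor $\alpha$ in one randomized pass takes $\tilde\Theta(1+n/\alpha^3)$ bits.

An adaptation of the reduction in [BKV12] shows that this algorithm needs the random order.

> **Result 3** (Theorem 6.1 rephrased). On arbitrarily ordered streams, for $\alpha\ge 1$ and $2\alpha\le d\le n/4$, $\mathrm{Gap}(d,\alpha)$ requires $ps+\log n=\Omega(n/(\alpha^2d))$.

We prove that Result 1 is tight only for one pass and $\alpha\ge C\log^2n$. For constant $\alpha$ and large $d$ we have the lower bound alone.

The difficulty in Result 1 is that planted edges share endpoints at every time scale. We can afford to cut the stream into about $d$ pieces, but a party who sees a whole piece may notice the shared endpoints inside it. Cutting finely enough to separate them costs too much communication.

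We instead recurse over dyadic intervals and charge each endpoint only at the scale where it first meets another occurrence of the same vertex. A constant-factor loss per scale would add up to a polynomial loss, so we use a divergence that loses only $1+O(1/\log n)$ per scale. The argument builds on the Hellinger-distance method of [BJKS04, Jay09].

## 2 Preliminaries

**Notation.** Graphs are directed and have no parallel edges. They have $n$ vertices and $m$ edges, and $n$ is sufficiently large. Logarithms are binary, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n$.

**Directed densest subgraph.** Write $\rho(S,T)=|E(S,T)|/\sqrt{|S||T|}$, and let $\rho^*$ be its maximum over nonempty $S,T$. Since $\min(|S|,|T|)\le\sqrt{|S||T|}$, the value $\rho^*$ is at most the largest in- or out-degree. An *$\alpha$-estimate* is a number in $[\rho^*/\alpha,\rho^*]$.

**Streaming.** A *randomized* stream lists the edges in a uniformly random order, the same in every pass. Algorithms know $n$ and $m$. They must succeed on every graph with probability at least $2/3$ over the order and their coins. In the lower bounds, the state has $s\ge1$ bits and the transitions may depend arbitrarily on the pass and position.

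Fix a deterministic $p$-pass algorithm. For an interval $J$ of positions, let $\Pi_J$ be the list of the $p$ states reached at the end of $J$. It has at most $ps$ bits. We use two standard facts.

- Together with the input outside $J$, the list $\Pi_J$ determines all states outside $J$.
- (*Rectangle property.*) Fix the input outside consecutive intervals $J_1,\dots,J_r$. The inputs producing a given value of $(\Pi_{J_1},\dots,\Pi_{J_r})$ form a product set over these intervals.

**Probability tools.** If $X$ is a sum of independent indicators with mean $\mu$, the Chernoff bounds give $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X\ge z]\le2^{-z}$ for $z\ge6\mu$.

The Hellinger distance is $h(Q,P)=\|\sqrt Q-\sqrt P\|_2$. It is at least the total variation distance, and $h^2$ is at most the KL divergence. Hence

$$\mathbb E\,h^2\big(\mathrm{law}(\Pi\mid Z),\mathrm{law}(\Pi\mid X,Z)\big)\le \mathrm I(X;\Pi\mid Z).\tag{1}$$

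**Lemma 2.1** (Folklore). *Let $X_1,\dots,X_j$ be independent, and let $\Pi$ have at most $b$ bits. Let $(A,B)$ be a uniformly random pair of disjoint subsets of $[j]$ of prescribed sizes, with $A\neq\emptyset$. Then*
$$\mathbb E_{A,B}\,\mathrm I(X_A;\Pi\mid X_B)\le \frac{b|A|}{j-|B|}.$$

*Proof.* Order the coordinates randomly. Let $c_i$ be the expected information between $\Pi$ and the $i$-th coordinate, given the earlier ones. The chain rule gives $\sum c_i\le b$, and independence makes $c_i$ nondecreasing. The left side equals $c_{|B|+1}+\dots+c_{|B|+|A|}$. These are the $|A|$ smallest of the last $j-|B|$ terms. ∎

## 3 The Base Inequalities

Let the stream have length $t=2^L$, where $L\ge1$. Put $\eta=1/L$ and $\theta=1/(1+L^2)$. We use the Rényi-type divergence

$$D(Q\|P)=1-\sum_\omega Q(\omega)^{1-\theta}P(\omega)^\theta .$$

Like $h^2$, it is an $f$-divergence, so it is jointly convex and obeys data processing. Its advantage is the factor $1+\eta$ in part (c) below.

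**Lemma 3.1.** *The following hold for probability distributions.*

(a) $\theta\,h^2(Q,P)\le D(Q\|P)\le2h^2(Q,P)$.

(b) $\sqrt{D(Q'\|P)}\le\sqrt{D(Q\|P)}+\sqrt2\,h(Q,Q')$.

(c) *If $PQ=P_1P_2$ pointwise, then* $D(Q\|P)\le(1+\eta)\big(D(Q\|P_1)+D(Q\|P_2)\big)$.

*Proof.* Let $F(u,v)=(1-\theta)u+\theta v-u^{1-\theta}v^\theta\ge0$, so that $D(Q\|P)=\sum_\omega F(Q(\omega),P(\omega))$. For $u>0$ and $z=(v/u)^\theta$, we have $F(u,v)=u\varphi(z)$, where

$$\varphi(z)=\theta(z^{1/\theta}-1)-(z-1)=\int_1^z(x^{L^2}-1)\,dx .$$

Comparing the integrand with $x-1$, and with $L^2(x-1)$ when $x\ge1$, gives

$$\varphi(z)\ge\tfrac12(z-1)^2\ \ (z\ge0),\qquad \varphi(z)\ge\tfrac{L^2}2(z-1)^2\ \ (z\ge1).\tag{2}$$

For (b), the derivative of $\sqrt F$ with respect to $\sqrt u$ is $(1-\theta)(1-z)/\sqrt{\varphi(z)}$ whenever $z\neq1$. By (2), its absolute value is at most $\sqrt2$. Thus $\sqrt{F(u',v)}\le\sqrt{F(u,v)}+\sqrt2\,|\sqrt{u'}-\sqrt u|$, and the triangle inequality in $\ell_2$ proves (b).

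The upper bound in (a) is the case $Q=P$ of (b). The lower bound follows from the weighted AM–GM inequality $u^{1-\theta}v^\theta\le2\theta\sqrt{uv}+(1-2\theta)u$.

For (c), set $z_i=(P_i/Q)^\theta$ on the support of $Q$. Then

$$D(Q\|P)=1-\mathbb E_Q[z_1z_2]=D(Q\|P_1)+D(Q\|P_2)+\mathbb E_Q[(1-z_1)(z_2-1)].$$

The last integrand is positive only when $z_1$ and $z_2$ lie on opposite sides of $1$. If, say, $z_1<1<z_2$, then (2) gives

$$(1-z_1)(z_2-1)\le\frac\eta2(1-z_1)^2+\frac1{2\eta}(z_2-1)^2\le\eta\big(\varphi(z_1)+\varphi(z_2)\big).$$

Finally, $\mathbb E_Q\,\varphi(z_i)\le D(Q\|P_i)$. ∎

Let $\mu,\nu$ be distributions on the contents of an interval $J$, and let $x$ be an input outside $J$. We write $D_J(\mu\|\nu\mid x)$ and $h_J^2(\mu,\nu\mid x)$ for the divergences between the two resulting laws of $\Pi_J$. The next lemma is a weaker form of an inequality of Jayram [Jay09].

**Lemma 3.2.** *Partition the stream into dyadic intervals $W$ of equal length. Under two product inputs $\mu=\prod_W\mu_W$ and $\nu=\prod_W\nu_W$, the squared Hellinger distance between the algorithm's output laws is at most*
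$$O(L^2)\sum_W\mathbb E_{x\sim\mu}\,h_W^2(\mu_W,\nu_W\mid x).$$

*Proof.* For a family $\mathcal B$ of these intervals, let $P_{\mathcal B}$ be the law of $(\Pi_W)_W$ when the intervals in $\mathcal B$ follow $\nu$ and the others follow $\mu$. For disjoint families, the rectangle property gives $P_{\mathcal B\cup\mathcal B'}P_\emptyset=P_{\mathcal B}P_{\mathcal B'}$. Applying Lemma 3.1(c) along a binary tree yields

$$D(P_\emptyset\|P_{\rm all})\le(1+\eta)^L\sum_WD(P_\emptyset\|P_{\{W\}}).$$

By convexity and data processing, the term for $W$ is at most $\mathbb E_xD_W(\mu_W\|\nu_W\mid x)$. Now apply Lemma 3.1(a) on both sides. ∎

To keep our graphs simple, we will also need mixtures with negative coefficients.

**Lemma 3.3.** *Let $Q,P,P_i$ be distributions with $P=\sum_ic_iP_i$ for real $c_i$, and let $\kappa=\sum_i|c_i|$. Then $h^2(Q,P)\le8\kappa\sum_i|c_i|\,h^2(Q,P_i)$.*

*Proof.* Note that $\sum c_i=1$, so $\kappa\ge1$. Fix an outcome with masses $u,v,v_i$ under $Q,P,P_i$. The function $\psi(z)=z^2/(z+u)$, with $\psi(0)=0$, is increasing and convex for $z\ge0$. It satisfies $\psi(\kappa z)\le\kappa^2\psi(z)$. For every $v'\ge0$,

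$$\tfrac14\psi(|v'-u|)\le(\sqrt{v'}-\sqrt u)^2\le2\psi(|v'-u|).$$

Since $|v-u|\le\sum|c_i||v_i-u|$, Jensen's inequality gives $\psi(|v-u|)\le\kappa\sum|c_i|\psi(|v_i-u|)$. Sum over all outcomes. ∎

## 4 A Lower Bound for Randomized Streams

### 4.1 The Hard Instance

Let $\alpha\ge1$ and $d\ge2\alpha\log n$. We may assume that $n/(\alpha d^2)$ exceeds a large constant, since otherwise Result 1 is trivial. Set $N=\lfloor n/2\rfloor$ and $k=\lceil d\rceil$, and choose $t=2^L$ with

$$\frac{Nd}{16\alpha}<t\le\frac{Nd}{8\alpha}.$$

Then $N\ge100k^2$, $\ 6k^3\le t\le Nk/8$, and $L=O(\log n)$.

We identify $\Omega=[N]^2$ with the possible edges from $N$ left vertices to $N$ right vertices. Each stream position has two *cells*, one for the tail and one for the head.

Take $2k$ *names* $r_1,\dots,r_k,c_1,\dots,c_k$. A *labeling* $y$ maps names to $[N]$. It is *proper* if it is injective on the $r_i$ and on the $c_j$. A uniform labeling is proper with probability at least $1-k^2/N\ge0.99$. A proper labeling defines the biclique $\Gamma_y=\{(y(r_i),y(c_j)):i,j\in[k]\}$, which has density $k$.

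A *pattern* marks some positions with pairs $(r_i,c_j)$, thereby naming their two cells. The *basic pattern* $w_0$ places the $k^2$ pairs at distinct, uniformly random positions. Our two input distributions are the following.

- **No:** the stream consists of $t$ samples from $\Omega$ without replacement.
- **Yes:** draw $w_0$ and a uniform proper labeling $y$. A position marked $(r_i,c_j)$ holds $(y(r_i),y(c_j))$. The other positions hold samples from $\Omega\setminus\Gamma_y$ without replacement.

Both are invariant under permuting positions. Each is therefore a random simple graph with $t$ edges, listed in uniformly random order.

We first analyze streams whose unmarked positions are independent and uniform in $\Omega$. For later use, we allow a few more marks. Let $\gamma=k^2/N^2$. The *extended pattern* $w$ is obtained from $w_0$ by marking each unmarked position, independently with probability $\gamma/(1+\gamma)$, with a uniform pair. Its law is invariant under permuting positions, and it has the following property.

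> $(\ast)$ Given $w$ on fewer than $t/2$ positions, any other position carries a specified pair with probability at most $3/t$. In particular, it is marked with probability at most $3k^2/t\le1/2$.

To see this, condition also on $w_0$ at the given positions. The basic mark then contributes at most $2/t$, and the added mark at most $\gamma/k^2\le1/t$.

A *window* is a dyadic interval of length $\ell$, where $\ell$ is the power of two in $(t/(2k),t/k]$. There are fewer than $2k$ windows, and $\ell\le t/2$. Until Theorem 4.4, fix a deterministic $p$-pass algorithm with $s$ bits.

### 4.2 Hiding the Biclique Inside a Window

Fix a pattern and a labeling, and let $M(J)$ be the set of named cells in an interval $J$. For $C\subseteq M(J)$, let $\mu_C$ be the following distribution on the contents of $J$: each cell of $C$ holds the label of its name, and all other cells are independent and uniform in $[N]$. Thus $\mu_\emptyset$ is uniform, while $\mu_{M(J)}$ plants every marked edge.

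**Lemma 4.1.** *Let $w$ be the extended pattern, $y$ a uniform labeling, and $x$ a uniform input, all independent. Then*
$$\sum_{\text{windows }W}\mathbb E\,h_W^2(\mu_\emptyset,\mu_{M(W)}\mid x)=O(L^4psk^3/t).$$

*Proof.* First fix $w$ and a window $W$. For a dyadic interval $J\subseteq W$, let $U(J)$ be the set of cells whose name occurs exactly once in $J$. If $J\ne W$, let $U'(J)\subseteq U(J)$ be the cells of $J$ whose name occurs exactly once in the parent of $J$. Put $U'(W)=\emptyset$. With expectations over $y$ and $x$, define

$$\begin{aligned}
\Phi(J)&=\mathbb E\,D_J(\mu_{U(J)}\|\mu_{M(J)}\mid x),\\
\Phi'(J)&=\mathbb E\,D_J(\mu_{U'(J)}\|\mu_{M(J)}\mid x),\\
g(J)&=\mathbb E\,h_J^2(\mu_{U'(J)},\mu_{U(J)}\mid x).
\end{aligned}$$

**The recursion.** If $J$ is a single position, then $U(J)=M(J)$ and $\Phi(J)=0$. For every $J$, squaring Lemma 3.1(b) gives

$$\Phi'(J)\le(1+\eta)\Phi(J)+4L\,g(J).\tag{3}$$

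If $J$ has halves $J_1,J_2$, we claim that

$$\Phi(J)\le(1+\eta)\big(\Phi'(J_1)+\Phi'(J_2)\big).\tag{4}$$

Fix $y$ and the input $x$ outside $J$. We have

$$\mu_{U(J)}=\mu_{U'(J_1)}\times\mu_{U'(J_2)},\qquad \mu_{M(J)}=\mu_{M(J_1)}\times\mu_{M(J_2)}.$$

Let $Q$ and $P$ be the laws of $(\Pi_{J_1},\Pi_{J_2})$ under these two inputs. Let $P_i$ be its law when only the $i$-th factor of the first input is changed to $\mu_{M(J_i)}$. The rectangle property gives $PQ=P_1P_2$. Since $\Pi_J=\Pi_{J_2}$, Lemma 3.1(c) reduces (4) to showing $\mathbb E\,D(Q\|P_i)\le\Phi'(J_i)$.

By convexity and data processing,

$$D(Q\|P_1)\le\mathbb E_{x'\sim\mu_{U'(J_2)}}D_{J_1}(\mu_{U'(J_1)}\|\mu_{M(J_1)}\mid x,x').$$

The divergence on the right uses only labels of names occurring in $J_1$. The names of the cells in $U'(J_2)$ are distinct and do not occur in $J_1$. So, when $y$ is random, $x'$ is uniform and independent of the labels used. The expectation of the right side is therefore $\Phi'(J_1)$. The same argument applies to $P_2$, which proves (4).

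Unrolling (3) and (4) over at most $L$ levels gives

$$\Phi'(W)\le4L(1+\eta)^{2L}\sum_{J\subseteq W}g(J)=O(L)\sum_{J\subseteq W}g(J).\tag{5}$$

**The cost of one interval.** Call a marked position of $J$ *active* if $J=W$, or if it shares a name with a position in the sibling of $J$. Let $A$ be the active positions and $B$ the other marked positions of $J$. Let $u$ be the number of unmarked positions of $J$.

The cells of $U(J)$ have distinct names. Hence, with $y$ random, a sample $X$ from $\mu_{U(J)}$ is uniform, and the labels of those names are simply the contents of their cells. By (1),

$$g(J)\le \mathrm I(X_{U(J)\setminus U'(J)};\Pi_J\mid X_{U'(J)},x)\le \mathrm I(X_A;\Pi_J\mid X_B,x).$$

For the second inequality, first condition on all named cells of $J$ outside $U(J)\setminus U'(J)$. By independence, this cannot decrease the information. Then use the chain rule, noting that every cell of $U(J)\setminus U'(J)$ lies in an active position.

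Now let $w$ be random. The last expression depends on $w$ only through $(A,B)$. Given their sizes, these sets are uniformly placed in $J$. Lemma 2.1 yields

$$\mathbb E_w\,g(J)\le ps\cdot\mathbb E_w\frac{|A|}{1+u}.$$

Suppose that $J\ne W$, and let $j=|J|$. Then $|A|$ is at most the number of pairs of positions, one in $J$ and one in its sibling, that share a name. By $(\ast)$, each of the $j^2$ pairs does so with probability at most $2k^3(3/t)^2$.

Given the marks at such a pair, $(\ast)$ also shows that $u$ stochastically dominates $\mathrm{Bin}(j-1,1/2)$. The conditional expectation of $1/(1+u)$ is thus at most $2/j$. Consequently,

$$\mathbb E_w\,g(J)\le36\,ps\,jk^3/t^2 .$$

The same calculation with single marked positions gives $\mathbb E_w\,g(W)\le6psk^2/t$.

**Summing.** The stream has $t/j$ dyadic intervals of length $j$ and fewer than $2k$ windows. The total of $\mathbb E_w\,g(J)$ over all windows and all their dyadic subintervals is therefore $O(Lpsk^3/t)$. Inequality (5) and Lemma 3.1(a) complete the proof. ∎

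### 4.3 Removing Repeated Edges

Independent background edges may coincide with planted edges or with each other. For large $d$ both happen many times, so we cannot simply condition on their absence. We treat the two kinds in turn.

For a proper $y$ and a basic pattern $w_0$, define $\nu$ as in **Yes**, except that the unmarked positions are *independent* samples from $\Omega\setminus\Gamma_y$.

**Lemma 4.2.** *On average over proper $y$ and over $w_0$, the total variation distance between the output laws under $\nu$ and under the uniform distribution on $\Omega^t$ is $O(L^3\sqrt{psk^3/t})$.*

*Proof.* We have

$$\mathrm{Unif}(\Omega\setminus\Gamma_y)=\frac{\mathrm{Unif}(\Omega)-\gamma\,\mathrm{Unif}(\Gamma_y)}{1-\gamma}.$$

Consider a window $W$ with $u$ positions unmarked in $w_0$. Multiplying this identity over those positions gives

$$\nu_W=\sum_Z(-\gamma)^{|Z|}(1-\gamma)^{-u}\,\nu_W^Z .$$

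Here $Z$ ranges over the sets of unmarked positions. The distribution $\nu_W^Z$ keeps the planted edges, fills $Z$ independently from $\Gamma_y$, and fills the remaining positions independently from $\Omega$.

The absolute values of the coefficients sum to $\kappa=\big(\frac{1+\gamma}{1-\gamma}\big)^u$. Since $\gamma\ell\le k^2/(8N)\le1/800$, we have $\kappa\le2$. After normalization, these absolute values describe a set $Z$ containing each unmarked position independently with probability $\gamma/(1+\gamma)$. This is how the extended pattern chooses its added positions, and $\nu_W^Z$ is the average of $\mu_{M(W)}$ over the marks placed on $Z$. Lemma 3.3 and convexity give

$$h_W^2(\mu_\emptyset,\nu_W\mid x)\le32\,\mathbb E_{w\mid w_0}\,h_W^2(\mu_\emptyset,\mu_{M(W)}\mid x).$$

Conditioning on $y$ being proper increases the bound of Lemma 4.1 by at most a factor $1/0.99$. For fixed $y$ and $w_0$, the distribution $\nu$ is a product over windows. Lemma 3.2 thus bounds the expected squared Hellinger distance by $O(L^6psk^3/t)$. Take square roots and apply Jensen's inequality. ∎

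Collisions within the background are the subject of the streaming switching lemma of Jaeger and Tessaro [JT19] and Dinur [Din20]. For completeness, we prove a weak multi-pass form, using a dyadic hybrid as Dinur does.

**Lemma 4.3.** *Suppose that a deterministic $p$-pass algorithm with $s$ bits reads at most $t$ uniform samples from a set $\mathcal U$, where $|\mathcal U|\ge2t$. Its output laws under sampling with and without replacement are within total variation distance $O(L^2\sqrt{pst/|\mathcal U|})$.*

*Proof.* By appending samples that the algorithm ignores, assume that there are exactly $t$. For a power of two $j$, let $\mathcal R_j$ fill the dyadic intervals of length $j$ independently, each without replacement. We must compare $\mathcal R_1$ with $\mathcal R_t$.

Let $J=J_1\cup J_2$ be a dyadic interval of length $2j$, and fix the input outside it. We show that the laws of $\Pi=(\Pi_{J_1},\Pi_{J_2})$ under $\mathcal R_{2j}$ and $\mathcal R_j$ have squared Hellinger distance $O(psj/|\mathcal U|)$. Lemma 3.2 then bounds the distance between consecutive hybrids by $O(L\sqrt{pst/|\mathcal U|})$, and the triangle inequality finishes the proof.

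Draw $4j$ elements $(x_i,x_i')_{i\in J}$ without replacement. Draw $z$ distributed as the intersection size of two independent uniform $j$-subsets of $\mathcal U$, so that $\mathbb Ez=j^2/|\mathcal U|$. Choose uniform $z$-subsets $A_1\subseteq J_1$ and $A_2\subseteq J_2$, and a uniform bijection $\pi:A_2\to A_1$. Starting from the input $(x_i)_{i\in J}$, consider two changes:

1. Put $x_i'$ at each position $i\in A_1$.
2. Put $x'_{\pi(i)}$ at each position $i\in A_2$.

With neither change, the input follows $\mathcal R_{2j}$. With both, it follows $\mathcal R_j$.

Condition on $A_1,A_2,\pi$, on all unordered pairs $\{x_i,x_i'\}$, and on $x_i$ for $i\in A_1\cup A_2$. The remaining positions make independent uniform choices from their pairs. Let $P^{00},P^{10},P^{01},P^{11}$ be the conditional laws of $\Pi$, indexed by the changes made. The rectangle property gives $P^{00}P^{11}=P^{10}P^{01}$, and so

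$$h(P^{00},P^{11})=h(P^{10},P^{01})\le h(P^{00},P^{10})+h(P^{00},P^{01}).$$

The first change flips the choices on $A_1$. Both the original and the flipped choices are uniform. Compare each of $P^{00}$ and $P^{10}$ with the law obtained by averaging over these choices. By (1) and Lemma 2.1 with $B=\emptyset$, for a given $z$ we get

$$\mathbb E\,h^2(P^{00},P^{10})\le4\cdot2ps\cdot z/j .$$

The same bound holds for $P^{01}$, because exchanging $x_i'$ with $x'_{\pi(i)}$ for all $i\in A_2$ preserves the distribution. Averaging over $z$ and using convexity gives $O(psj/|\mathcal U|)$. ∎

**Theorem 4.4.** *Let $\alpha\ge1$ and $d\ge2\alpha\log n$. Every $p$-pass algorithm with $s$ bits that solves $\mathrm{Gap}(d,\alpha)$ on randomized streams satisfies*
$$ps=\Omega\!\left(\frac{n}{\alpha d^2\log^6n}\right).$$

*Proof.* Every **Yes** graph has $\rho^*\ge k\ge d$. Let $r=\lceil d/\alpha\rceil\ge2\log n$. Under **No**, a given vertex has degree at least $r$ with probability at most $\binom trN^{-r}\le(e/8)^r\le n^{-2}$. Hence $\rho^*<d/\alpha$ with probability at least $1-1/n$. A correct algorithm therefore distinguishes the two distributions with advantage at least $1/4$. Fix its coins so that this remains true.

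Suppose that $ps\le ct/(k^3L^6)$ for a small constant $c$. We pass from **No** to **Yes** in three steps.

1. Lemma 4.3, with $\mathcal U=\Omega$, replaces **No** by independent uniform edges.
2. Lemma 4.2 replaces these by $\nu$, for random $y$ and $w_0$.
3. For fixed $y$ and $w_0$, build the planted edges into the algorithm's transitions. Lemma 4.3, with $\mathcal U=\Omega\setminus\Gamma_y$, then replaces $\nu$ by **Yes**.

The second step changes the acceptance probability by $O(\sqrt c)$. So do the other two, because $t\le Nk$ gives $L^4pst/N^2\le c/(kL^2)$. For small $c$ this contradicts the advantage of $1/4$. Thus $ps>ct/(k^3L^6)$, which is the claimed bound. ∎

The theorem also applies to algorithms that end with an $\alpha$-approximate pair $(S,T)$ in memory, at the cost of one more pass and $O(\log n)$ more bits. These suffice to compute $\rho(S,T)$ and compare it with $d/\alpha$.

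## 5 A Single-pass Algorithm for Polylogarithmic and Larger Ratios

### 5.1 Testing a Given Density

Our algorithm runs a branching process on the stream. A particle at a vertex watches a fraction $\tau\approx(\log n)/d$ of the edges and places children on the neighbors it sees. On a graph of low density, the process dies out after little work. On a dense subgraph, it survives.

Accepting when an exploration exceeds its budget is an idea from [EMR22]. We cut the stream into samples of binomial size as in [MP24]. To bound the memory, we run deep tasks first, in the spirit of space-efficient parallel scheduling [BGM99].

**Theorem 5.1.** *There is a constant $C$ such that, for $C\log^2n\le\alpha\le d\le n$, a single-pass algorithm solves $\mathrm{Gap}(d,\alpha)$ on randomized streams. It uses $\tilde O(1+n/(\alpha d^2))$ bits and errs with probability $O(1/\log^2n)$.*

*Proof.* Suppose first that $d\le C'\log^3n$, for a large constant $C'$. If $m\ge nd/\alpha$, then $\rho^*\ge d/\alpha$ and we accept. Otherwise we store the whole graph, which fits in the stated memory. From now on, let $d>C'\log^3n$.

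Give each vertex a left and a right copy, and view the input as an undirected bipartite graph on $2n$ vertices. Identify each edge with a string of $q=\lceil2\log n\rceil$ bits. Set

$$K=\lceil100\ln n\rceil,\quad\tau=\frac{8K}d,\quad R=\Big\lfloor\frac1{2\tau}\Big\rfloor,\quad M=\Big\lceil\frac{n\log^5n}{\alpha d^2}\Big\rceil,\quad g^*=\lceil3\log n\rceil .$$

**Algorithm description.** There are $R$ rounds. If $m'$ edges are still unread, a round reads the next $\mathrm{Bin}(m',\tau)$ of them. Given the past, each unread edge is thus read independently with probability $\tau$.

The *source* is a particle of generation $0$. Every other particle sits at a vertex and belongs to the generation after its creator. Particles act through *tasks*, each of which carries a bit string and runs for one round.

A task of a particle at $v$ *hears* the edges of that round that are incident to $v$ and have its string as a prefix. A task of the source hears each edge of the round with the right prefix independently with probability $1/d$. Every particle starts with one Count task carrying the empty string.

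- A **Count** task that hears more than $K$ edges is replaced by two Count tasks, extending its string by $0$ and by $1$. We call this a *split*. Otherwise it is replaced by a Listen task with the same string.
- A **Listen** task of the source creates particles at both endpoints of every edge it hears.
- A **Listen** task at $v$ creates a particle at $u$ for every edge $\{v,u\}$ it hears. For each such edge, it also creates a new particle at $v$ with probability $\tau$.

The tasks form a tree, in which the parent of a task is the task that produced it. Each round runs the $M$ deepest pending tasks, or all of them if there are fewer.

The algorithm accepts immediately if a Listen task hears more than $12K$ edges or a particle of generation $g^*$ is created. After $R$ rounds, it accepts if any task is still pending and rejects otherwise.

**Memory.** The tree has at most $\Lambda=g^*(q+2)=O(\log^2n)$ levels, and each task produces at most $24K$ others. Tasks of depth $i+1$ are produced only in a round that runs a task of depth $i$. That round also runs every pending task of depth $i+1$. So each level holds at most $24KM$ pending tasks, and the memory is $O(M\log^4n)$ bits. At most $1+24KMR=O(n)$ tasks and particles are ever created.

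**Graphs with $\rho^*<d/\alpha$.** Let $B$ be the symmetric adjacency matrix of the bipartite graph, and let $\sigma=\|B\|$. We need the logarithmic relation between $\sigma$ and $\rho^*$ observed in [KV99].

Take nonnegative unit vectors $f,f'$ on the two sides with $\sigma=\sum_{(u,v)\in E}f_uf'_v$. Put $S_z=\{u:f_u>z\}$ and $T_z=\{v:f'_v>z\}$. Then

$$\sigma=\iint|E(S_z,T_{z'})|\,dz\,dz'\le\rho^*\int_0^\infty\!\sqrt{|S_z|}\,dz\int_0^\infty\!\sqrt{|T_z|}\,dz .$$

With $f$ sorted in decreasing order, the first integral is $\sum_if_i(\sqrt i-\sqrt{i-1})$. By Cauchy–Schwarz this is at most $\sqrt{1+\ln n}$, and the same holds for the second. Hence $\sigma\le(1+\ln n)d/\alpha$, and $\tau\sigma\le1/4$ when $C$ is large.

Let $x_g(v)$ be the expected number of particles of generation $g$ at $v$. For each particle, an edge matches the string of at most one Listen task. That task is scheduled before its round's edges are drawn. Writing $\Delta$ for the diagonal matrix of degrees, we get the entrywise bounds

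$$x_1\le(\tau/d)B\mathbf1,\qquad x_{g+1}\le(\tau B+\tau^2\Delta)x_g .$$

All degrees are at most $\sigma^2$, so $\|\tau B+\tau^2\Delta\|\le1/2$. Put $\omega=n\tau\sigma/d=O(n\log^2n/(\alpha d))$. Since $\|x_1\|_2\le(\tau\sigma/d)\sqrt{2n}$, the expected number of particles other than the source is at most $4\omega$. Likewise, generation $g^*$ is reached with probability at most $n^{-2}$.

By Markov's inequality, a Count task splits with probability at most $1/K$ times the expected number of edges it hears. Each edge has $q+1\le K$ prefixes. So a particle at $v$ makes at most $\tau\deg(v)$ splits in expectation, for a total of at most $\sum_g\tau x_g^{\mathsf T}B\mathbf1\le\omega$. The source adds at most $\tau m/d\le\omega$, since $m\le n\sigma$. A particle with $j$ splits has at most $3j+2$ tasks. The expected number of tasks is therefore at most $2+14\omega$.

A round that runs between $1$ and $M-1$ tasks raises the minimum pending depth, so there are at most $\Lambda$ such rounds. We have $R\ge2\Lambda$ when $C'$ is large. If a task is pending at the end, then at least $MR/2$ tasks were run. By Markov's inequality, this has probability $O((1+\omega)/(MR))=O(1/\log^2n)$.

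It remains to consider Listen tasks that hear too much. Let $\lambda$ be the expected number of edges heard by a Count task, given the past. If $\lambda\ge2K$, the task fails to split with probability at most $e^{-K/4}$. Otherwise its Listen task also has mean below $2K$, and hears more than $12K$ edges with probability at most $2^{-12K}$. A union bound over the tasks completes this case.

**Graphs with $\rho^*\ge d$.** Let $(S,T)$ be a densest pair, and call its $m_0$ edges the *core*. Then $m_0\ge d^2$, because $m_0\le|S||T|$. By [MPQR25, Lemma 3.1], every vertex of $S$ has at least $a=m_0/(2|S|)$ core edges, and every vertex of $T$ has at least $b=m_0/(2|T|)$. Thus $ab\ge d^2/4$. By symmetry assume $a\ge b$, so that $a\ge d/2$.

Each edge stays unread for all $R$ rounds independently with probability at least $1/2$. So, with probability $1-O(n^{-5})$, the following event $\mathcal E$ holds: at least a quarter of the core stays unread, and so does at least a quarter of the core edges at each vertex having $K$ or more of them.

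A *trial* occurs when a Listen task is run while a core edge that it could hear is still unread. If the algorithm rejects, every task has been run. In that case, each core edge that stays unread has given a trial to the source and to every particle at one of its endpoints.

In each family of trials below, the trials within one round concern distinct edges. Listed in time order, they are therefore independent coin flips with the stated bias. On rejection and $\mathcal E$, we have the following counts.

- The source has at least $d^2/4$ trials, each creating a particle in $S$ with probability $\tau/d$. That many trials all fail with probability at most $e^{-2K}$.
- Suppose $b<K$, so that $a\ge d^2/(4K)$. A particle at $v\in S$ has at least $a/4$ trials, each creating a new particle at $v$ with probability $\tau^2$. That many all fail with probability at most $e^{-4K}$.
- Suppose $b\ge K$. A particle in $S$ has at least $a/4$ trials, each creating a child in $T$ with probability $\tau$. Except with probability $e^{-K/8}$, it gets at least $a\tau/8$ such children, at distinct vertices. Together they have at least $ab\tau/32$ trials, each creating a particle in $S$ with probability $\tau$. That many all fail with probability at most $e^{-K^2/2}$.

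Take a union bound over the $O(n)$ particles, indexed by order of creation. Outside an event of probability $O(n^{-5})$, rejection implies that there is a particle in $S$ and that every particle in $S$ has a proper descendant in $S$. This is impossible in a finite process. ∎

### 5.2 Estimating the Density Without a Threshold

**Corollary 5.2.** *For $\alpha\ge2C\log^2n$, computing an $\alpha$-estimate in one randomized pass takes $\tilde\Theta(1+n/\alpha^3)$ bits. For every $\alpha\ge1$, computing one in $p$ randomized passes requires $ps=\Omega(n/(\alpha^3\log^8n))$.*

*Proof.* An $\alpha$-estimate solves $\mathrm{Gap}(d,\alpha)$. The lower bound is Theorem 4.4 with $d=2\alpha\log n$.

For the upper bound, run Theorem 5.1 on $\mathrm{Gap}(2^j\alpha/2,\alpha/2)$, in parallel for all $j\ge0$ with $2^j\alpha/2\le n$. With probability $1-O(1/\log n)$, every accepting run has $\rho^*\ge2^j$ and every rejecting run has $\rho^*<2^j\alpha/2$. Output $2^j$ for the largest accepting $j$, or $\min(m,1)$ if no run accepts. Since $\min(m,1)\le\rho^*\le n$, this is an $\alpha$-estimate. ∎

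## 6 Arbitrarily Ordered Streams

We adapt the disjointness reduction of [BKV12]. That reduction gives each player a star. Stars are dense in the directed sense, so we use matchings instead.

**Theorem 6.1.** *Let $\alpha\ge1$ and $2\alpha\le d\le n/4$. Every $p$-pass algorithm with $s$ bits that solves $\mathrm{Gap}(d,\alpha)$ on arbitrarily ordered streams satisfies $ps+\log n=\Omega(n/(\alpha^2d))$.*

*Proof.* Suppose that $q\ge2$ players hold subsets of $[r]$. They are promised that the sets are either pairwise disjoint, or share one element and are otherwise disjoint. Deciding which, with error at most $1/3$, requires $\Omega(r/q)$ bits of blackboard communication [Gro09, Jay09].

Take $k=\lceil d\rceil$, $q=\lceil4\alpha\rceil$ and $r=\lfloor n/(2k)\rfloor$. Assign to the elements of $[r]$ vertex-disjoint $k\times k$ bicliques. Split each biclique into $k$ perfect matchings, and divide these as evenly as possible among the players. For each element she holds, a player inserts her share of its biclique.

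A common element gives $\rho^*\ge d$. If the sets are disjoint, all degrees are at most $\lceil k/q\rceil<d/(2\alpha)+1\le d/\alpha$. The players can announce their edge counts and simulate the algorithm using $q(ps+O(\log n))$ bits. Hence $ps+\log n=\Omega(r/q^2)$. ∎

For $d=\sqrt n$ and $\alpha=C\log^2n$, Theorem 5.1 uses polylogarithmic memory, while Theorem 6.1 requires $ps=\Omega(\sqrt n/\log^4n)$.

## 7 Conclusion and Future Work

We showed that detecting directed density $d$ with gap $\alpha$ in one randomized pass requires $\tilde\Omega(n/(\alpha d^2))$ bits whenever $d\ge2\alpha\log n$, and that this is tight for $\alpha\ge C\log^2n$. Three questions remain.

(1) Is $\tilde O(1+n/d^2)$ memory enough for a constant gap, and in particular for the ratio $2+\varepsilon$ of [MP24]? Our algorithm goes through the spectral norm and cannot reach such a ratio as it stands.

(2) Can $p$ passes over the same random order reduce the memory by the full factor $p$ that Theorem 4.4 permits?

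(3) Is Theorem 6.1 tight for one pass? If so, random order saves a factor of $d/\alpha$, up to polylogarithmic factors, wherever our bounds match and $\alpha d^2\le n$.

## References

[AMOP08] A. Andoni, A. McGregor, K. Onak, R. Panigrahy. Better bounds for frequency moments in random-order streams. arXiv:0808.2222.

[BGL+24] M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. STOC 2024.

[BGM99] G. Blelloch, P. Gibbons, Y. Matias. Provably efficient scheduling for languages with fine-grained parallelism. JACM, 1999.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[BKV12] B. Bahmani, R. Kumar, S. Vassilvitskii. Densest subgraph in streaming and MapReduce. VLDB 2012.

[Din20] I. Dinur. On the streaming indistinguishability of a random permutation and a random function. EUROCRYPT 2020.

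[EMR22] T. Eden, S. Mossel, D. Ron. Approximating the arboricity in sublinear time. SODA 2022.

[GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[Gro09] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. STACS 2009.

[Jay09] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX–RANDOM 2009.

[JT19] J. Jaeger, S. Tessaro. Tight time-memory trade-offs for symmetric encryption. EUROCRYPT 2019.

[KV99] R. Kannan, V. Vinay. Analyzing the structure of large graphs. Manuscript, 1999.

[LZ23] S. Lovett, J. Zhang. Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658.

[MP24] S. Mitrović, T. Pan. Faster streaming and scalable algorithms for finding directed dense subgraphs in large graphs. ICML 2024; arXiv:2311.10924.

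[MP26] S. Mitrović, T. Pan. Sparsification framework for directed densest subgraph. arXiv:2610.00846.

[MPQR25] S. Mitrović, T. Pan, M. Qaempanah, M. A. Raeisi. New parallel and streaming algorithms for directed densest subgraph. arXiv:2509.21729.
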